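\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\Large Existence of optimal one-sided Osgood feedback controls for SPDE with fully local monotone coefficients and a compact control operator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that optimal feedback controls exist, on the given probability space, for coercive stochastic partial differential equations (SPDEs) with fully local monotone coefficients. The minimum is taken over all feedback laws that satisfy a prescribed one-sided Osgood estimate. These laws may be discontinuous or set-valued, and they act through a compact operator with values in the dual of the energy space. The cost is lower semicontinuous, convex and coercive in the control, and finite for some admissible law. The Gelfand triple need not be compact, and the noise may depend on the gradient. For the equi-Lipschitz controls of \cite{CDF} the cost need not be convex or coercive, and we obtain the main theorem of that paper without its five structural conditions. Counterexamples show that our theorem fails for every concave modulus that is not Osgood, and for every non-compact control operator of lower order. We give applications to the two-dimensional Navier--Stokes equations in unbounded domains and to boundary control of a nonlocal equation.
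\end{abstract}

\section{Introduction}
Throughout the paper
$$
V\subset H\cong H'\subset V'
$$
is a Gelfand triple, formed by a real separable Hilbert space $H$ and a separable reflexive Banach space $V$. The embeddings are continuous and dense, but possibly not compact. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $H$, and $\la\cdot,\cdot\ra$ for the pairing of $V'$ with $V$. Other norms carry a subscript.

Let $U$, $Y$, $Z$ be separable Hilbert spaces, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm of $L_2(U;H)$. Fix a stochastic basis $(\Omega,\mathcal F,\mathcal F_t,\Pp)$ satisfying the usual conditions, and a cylindrical Wiener process $W$ on $U$. On $\T=[0,T]$ we consider
\begin{equation}\label{eq}
du(t)=\big(A(t,u(t))+Ba(t)\big)dt+\Xi(t,u(t))dW(t),\qquad u(0)=u_0.
\end{equation}
The maps $A:\T\times V\times\Omega\to V'$ and $\Xi:\T\times V\times\Omega\to L_2(U;H)$ are progressively measurable, $u_0\in L^2(\Omega,\mathcal F_0;H)$, and $B:Z\to V'$ is bounded and linear. The control is produced by a deterministic feedback law, $a(t)\in\Phi(t,u(t))$. We look for a law that minimizes a given cost.

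Minimizing sequences have no evident compactness in the variable $\omega$. For this reason optimal controls of nonlinear SPDEs are often constructed on a new probability space, as by Brze\'zniak and Serrano \cite{BS} and by Kapustyan et al.\ \cite{KMMS}. Another approach derives a feedback from the Hamilton--Jacobi--Bellman equation when the value function is regular enough; see de Feo, \'Swi\c{e}ch and Wessels \cite{FSW}. Lisei \cite{L} kept the probability space and minimized, for the Navier--Stokes equations, over $H$-valued laws with a fixed Lipschitz constant in $(t,x)$. Cipriano and Pereira \cite{CP} treated second grade fluids. Coayla-Teran, Dias de Magalh\~aes and Ferreira \cite[Theorem 2.3]{CDF} extended Lisei's theorem to the locally monotone equations of Liu and R\"ockner \cite{LR}, under five further conditions (C1)--(C5) on the coefficients. The closest later result that we know is due to Zong \cite{Z}, who considers the fully local monotone equations of R\"ockner, Shang and Zhang \cite{RSZ}. In both \cite{CDF} and \cite{Z} the embedding $V\subset H$ is compact, the noise is continuous for the norm of $H$, and the laws are $H$-valued and equi-Lipschitz in time and state. This excludes equations in the whole space, transport noise and boundary controls. It also excludes relay laws such as $-\operatorname{sign}x$, which are optimal in some of the simplest stochastic problems \cite{Be}.

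Our main result, Theorem \ref{main}, removes these restrictions. The coefficients satisfy only the variational conditions ({\bf A1})--({\bf A4}) below. We assume that $B$ is compact and that the laws obey a common one-sided estimate with an Osgood modulus. Then a lower semicontinuous cost that is convex and coercive in the control attains its infimum over these laws, provided the infimum is finite. For the class of \cite{CDF}, lower semicontinuity is enough. Theorem \ref{sharp} shows that no concave non-Osgood modulus can be allowed, and that compactness is necessary among control operators of lower order. Optimality always refers to the stated class of feedback laws, and not to all adapted controls.

The proofs in \cite{L,CDF,Z} begin with a pointwise weak limit of the laws, which need not exist in our class. We first prove that the states converge, and construct the law afterwards. Since a law does not depend on $\omega$, its one-sided estimate relates the control at two different sample points. Averaging this relation over small events bounds the oscillation of the states. The argument borrows from Kruzhkov's doubling of variables and from the propagation of oscillation defects in \cite{Li}. We also use the exponential weights of \cite{L,LR}, Minty's monotonicity trick, and the idea, familiar from optimal transport \cite{Mc}, of reading a monotone map off the support of a measure.

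The rest of this section contains the hypotheses and an It\^o formula. Section 2 sets up the control problem and proves the existence theorem and its sharpness. Section 3 gives examples.

We write $Q=\T\times\Omega$, with the measure $dt\otimes\Pp$. The letter $c$ denotes constants that may change from line to line. Fix $p\in(1,\infty)$ with conjugate exponent $p'$, constants $\theta,K>0$, a nonnegative progressive $f\in L^1(Q)$, a nonnegative $g\in L^1(\T)$, and a nondecreasing $h:[0,\infty)\to[1,\infty)$. Put
$$
\rho(t,v)=\big(f(t)+\|v\|_V^p\big)h(\|v\|).
$$
Let $S:V\to Y$ be linear, with $\|Sv\|_Y^2\le K\|v\|_V^{\nu}\|v\|^{2-\nu}$ for some $0\le\nu<\min(2,p)$. The usual choice is $S=0$. A nonzero $S$ lets a feedback use part of the dissipation, as in Example \ref{bdry}. The following conditions are assumed throughout, for a.e.\ $(t,\omega)$ and all $v,v_1,v_2\in V$.
\begin{enumerate}
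\item[{\bf A1})] (Hemicontinuity) $s\mapsto\la A(t,v_1+sv_2),v\ra$ is continuous.
\item[{\bf A2})] (Full local monotonicity)
\begin{multline*}
2\la A(t,v_1)-A(t,v_2),v_1-v_2\ra+\|\Xi(t,v_1)-\Xi(t,v_2)\|_2^2+2\|S(v_1-v_2)\|_Y^2\\
\le\big(\rho(t,v_1)+\rho(t,v_2)\big)\|v_1-v_2\|^2.
\end{multline*}
\item[{\bf A3})] (Coercivity) $2\la A(t,v),v\ra+\|\Xi(t,v)\|_2^2\le-\theta\|v\|_V^p+g(t)\|v\|^2+f(t)$.
\item[{\bf A4})] (Growth) $\|A(t,v)\|_{V'}^{p'}+\|\Xi(t,v)\|_2^2\le\rho(t,v)$.
\end{enumerate}
Let $B^*:V\to Z$ be the adjoint of $B$. We fix $\beta\in[0,1]$ such that
\begin{equation}\label{B}
\|B^*v\|_Z\le K\|v\|_V^{\beta}\|v\|^{1-\beta},\qquad\text{and set}\quad q=\frac p{p-\beta},\quad q'=\frac p\beta\in(1,\infty].
\end{equation}
After enlarging $K$, the value $\beta=1$ is always possible. We say that $B$ is of {\it lower order} if $\beta<1$. The {\it distributed case} is the case where $Z=H$ and $B$ is the inclusion $H\subset V'$. There $\beta=0$ and $q=1$, and $B$ is compact exactly when $V\subset H$ is compact.

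Let $\mathbb X=C(\T;H)\cap L^p(\T;V)$.
\begin{definition}
A {\rm solution} of (\ref{eq}) is a pair $(u,a)$, where $a\in L^q(Q;Z)$ is progressive, $u$ is adapted with paths in $\mathbb X$, and the integrated form of (\ref{eq}) holds in $V'$ for all $t$, almost surely.
\end{definition}

Since $Ba$ need not belong to $L^{p'}(\T;V')$, we need a variant of the usual It\^o formula. Its proof is that of Krylov and Rozovskii, as presented in \cite[Section 4.2]{PR}.

\begin{theorem}\label{ito}
Let $F$, $a$, $\Sigma$ be progressive, with paths in $L^{p'}(\T;V')$, $L^q(\T;Z)$ and $L^2(\T;L_2(U;H))$. Let $u$ be adapted, with paths in $\mathbb X$, and let $du=(F+Ba)dt+\Sigma\,dW$. Then
$$
d\|u\|^2=\big(2\la F+Ba,u\ra+\|\Sigma\|_2^2\big)dt+2(u,\Sigma\,dW).
$$
\end{theorem}
\begin{proof}
Apply \cite[Lemma 4.2.6]{PR} to $u/(1+\|u\|_{L^p(\T;V)})$. It gives nested deterministic partitions $(t_i)$, with mesh tending to zero, at whose interior points $u\in V$ a.s. Moreover, between any two interior points $s<t$, the left and right step approximations of $u$ converge to $u$ in $L^p(s,t;V)$ in probability. They also converge uniformly in $H$. By (\ref{B}), their images under $B^*$ converge in $L^{q'}(s,t;Z)$.

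Write $u=u(0)+I+\mathcal N$ with $\mathcal N=\int\Sigma\,dW$. Summing over the intervals in $[s,t]$ gives
\begin{align*}
\|u(t)\|^2-\|u(s)\|^2={}&\sum\la\Delta I,u(t_i)+u(t_{i+1})\ra+2\sum(u(t_i),\Delta\mathcal N)\\
&+\sum\|\Delta\mathcal N\|^2+\sum(\Delta I,\Delta\mathcal N).
\end{align*}
The first three sums converge in probability to the terms of the formula. Also
$$
\sum\|\Delta I\|^2+\sum(\Delta I,\Delta\mathcal N)=\sum\la\Delta I,\Delta u\ra\to0,
$$
so $\sum\|\Delta I\|^2$ is bounded in probability. Let $\Pi_j$ be finite rank orthogonal projections of $H$, with ranges in $V$, increasing to the identity. Since $I$ has bounded variation in $V'$, we have $\sum(\Delta I,\Pi_j\Delta\mathcal N)\to0$ for each $j$. The quadratic variation of $\mathcal N-\Pi_j\mathcal N$ tends to zero as $j\to\infty$. The Cauchy--Schwarz inequality now gives $\sum(\Delta I,\Delta\mathcal N)\to0$. The formula extends to all $s,t$ by continuity.
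\end{proof}

\section{Formulation of the control problem and main results}
A {\it modulus} is a continuous, concave, nondecreasing function $m$ on $[0,\infty)$ with $m(0)=0$ and $m(r)>0$ for $r>0$. It is {\it Osgood} if
$$
\int_0^1\frac{dr}{m(r)}=\infty.
$$
Fix a modulus $m$ and integrable Borel functions $L,\kappa_1,\kappa_2,\ldots:\T\to[0,\infty)$. A {\it feedback law} assigns to each $(t,x)\in\T\times V$ a set $\Phi(t,x)\subset Z$, and has a Borel graph. As in the theory of monotone operators, empty values are allowed. We consider three classes of admissible laws.
\begin{enumerate}
\item[$\U_1$:] All laws such that, for every $t\in\T$ and $M\in\mathbb N$,
\begin{equation}\label{one}
\la B(a-b),x-y\ra\le\kappa_M(t)\|x-y\|\,m(\|x-y\|)+\|S(x-y)\|_Y^2
\end{equation}
whenever $a\in\Phi(t,x)$, $b\in\Phi(t,y)$ and $\|x\|,\|y\|<M$.
\item[$\U_2$:] All Borel maps $\Phi:\T\times V\to Z$ in $\U_1$ such that
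\begin{equation}\label{two}
\begin{gathered}
\|\Phi(t,0)\|_Z\le L(t),\\
\|\Phi(t,x)-\Phi(t,y)\|_Z\le L(t)\,m\big(\|x-y\|+\|S(x-y)\|_Y\big).
\end{gathered}
\end{equation}
\item[$\U_3$:] In the distributed case, and for given $\eta,\lambda,\alpha>0$, all maps $\Phi:\T\times H\to H$ such that
$$
\|\Phi(0,0)\|^2\le\eta,\qquad\|\Phi(t,x)-\Phi(s,y)\|^2\le\lambda|t-s|^2+\alpha\|x-y\|^2.
$$
\end{enumerate}
The class $\U_3$ is that of \cite{CDF}. It is contained in $\U_1$ for $m(r)=r$ and $\kappa_M=\sqrt\alpha$. The class $\U_1$ imposes no continuity and no bound on the size of $\Phi$.

A solution $(u,a)$ is a {\it closed-loop pair} of $\Phi$ if $a(t)\in\Phi(t,u(t))$ a.e.\ in $Q$. Its {\it cost} is
$$
\mathcal J(u,a)=\E\,\mathcal G(u)+\E\int_0^T\mathcal K(t,u(t),a(t))\,dt,
$$
where $\mathcal G:\mathbb X\to[0,\infty]$ and $\mathcal K:\T\times H\times Z\to[0,\infty]$ are Borel. We use two conditions on the cost.
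\begin{enumerate}
\item[{\bf J1})] If $u_n\to u$ in $C(\T;H)$ and weakly in $L^p(\T;V)$, then $\mathcal G(u)\le\liminf\mathcal G(u_n)$. If $x_n\to x$ in $H$ and $a_n\to a$ weakly in $Z$, then $\mathcal K(t,x,a)\le\liminf\mathcal K(t,x_n,a_n)$.
\item[{\bf J2})] $\mathcal K(t,x,\cdot)$ is convex, and $\mathcal K(t,x,a)\ge\gamma(\|a\|_Z^q)$ for some $\gamma\ge0$ with $\gamma(r)/r\to\infty$ as $r\to\infty$.
\end{enumerate}
Infinite values allow for state and control constraints. Problem $(\mathcal P_i)$ is to minimize $\mathcal J$ over all closed-loop pairs of all laws in $\U_i$. A law is {\it optimal} if one of its closed-loop pairs attains the infimum.

Put $\psi(r)=\sqrt r\,m(\sqrt r)$. Since $m$ is an infimum of affine functions with nonnegative coefficients, $\psi$ is concave. If $m$ is Osgood, then $\int_0^1dr/\psi(r)=\infty$. In that case Osgood's lemma says that a bounded measurable $d\ge0$ with
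\begin{equation}\label{osg}
d(t)\le2\int_0^t\kappa_M(s)\psi(d(s))\,ds\quad\text{for a.e. }t
\end{equation}
vanishes almost everywhere.

To a solution $(u,a)$ and to $M\in\mathbb N$ we attach the processes
\begin{gather*}
R(t)=\sup_{s\le t}\|u(s)\|+\int_0^t\big(\rho(s,u(s))+\|a(s)\|_Z^q\big)ds,\\
w(t)=\big(e^{-R(t)}-e^{-M}\big)^+.
\end{gather*}
The weight $w$ is continuous, adapted and nonincreasing, with values in $[0,1]$. It satisfies $dw\le-w\rho(t,u)\,dt$, and $R<M$ wherever $w>0$.

\begin{lemma}\label{basic}
(i) If the controls of a family of solutions are bounded in $L^q(Q;Z)$, then the variables $R(T)$ are bounded in probability.

(ii) For two solutions $(u,a)$, $(u',a')$ with weights $w$, $w'$, and any stopping time $\tau\le T$,
\begin{multline}\label{diff}
\E\big(ww'\|u-u'\|^2\big)(\tau)\\
\le2\,\E\int_0^\tau ww'\big(\la B(a-a'),u-u'\ra-\|S(u-u')\|_Y^2\big)ds.
\end{multline}

(iii) If $m$ is Osgood, two closed-loop pairs of the same $\Phi\in\U_1$ have the same state. This holds for any initial time and needs no moment of the common initial value.
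\end{lemma}
\begin{proof}
(i) Since $(1-\beta)q\le1$, (\ref{B}) and Young's inequality give
\begin{equation}\label{young}
2|\la Ba,v\ra|\le\tfrac\theta2\|v\|_V^p+c\|a\|_Z^q(1+\|v\|^2).
\end{equation}
Let $\Gamma(t)=\int_0^t(f+g+c\|a\|_Z^q)ds$. By Theorem \ref{ito} and ({\bf A3}), the process
$$
e^{-\Gamma(t)}(1+\|u(t)\|^2)+\frac\theta2\int_0^te^{-\Gamma}\|u\|_V^p\,ds
$$
is dominated by a nonnegative local martingale starting at $1+\|u_0\|^2$. Hence its supremum exceeds $r$ with probability at most $(1+\E\|u_0\|^2)/r$. As $\E\Gamma(T)$ is bounded, (i) follows.

(ii) Apply Theorem \ref{ito} to $u-u'$, then the product rule and ({\bf A2}). The terms containing $\rho$ are absorbed by $d(ww')$. This gives (\ref{diff}) pathwise, with a continuous local martingale added on the right. By H\"older's inequality the integral on the right is bounded by a constant depending on $M$. The local martingale is therefore bounded below, so it is a supermartingale, and we may take expectations.

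(iii) We have $ww'\psi(r)\le\psi(ww'r)$. By (\ref{diff}), (\ref{one}) and Jensen's inequality, $d=\E(ww'\|u-u'\|^2)$ satisfies (\ref{osg}). Thus $d=0$ for every $M$.
\end{proof}

We shall use two elementary facts. First, if $B$ is compact, then for every $\eps>0$ there is $c_\eps$ such that
\begin{equation}\label{ehr}
\|B^*v\|_Z+\|Sv\|_Y\le\eps\|v\|_V+c_\eps\|v\|.
\end{equation}
For $S$ this is Young's inequality. For $B^*$ it follows by contradiction, because a sequence that is bounded in $V$ and null in $H$ is weakly null in $V$.

Second, on a finite measure space, let $\|a_n\|_Z^q$ be uniformly integrable, and let $z_n$ be bounded in $L^{q'}$ and tend to zero in measure. Then
\begin{equation}\label{vit}
\int\|a_n\|_Z\|z_n\|_Z\to0.
\end{equation}
To see this, split the integral at $\|z_n\|_Z=\eps$ and use H\"older's inequality on $\{\|z_n\|_Z>\eps\}$.

The next theorem is the central step. It assumes no convergence of the laws.

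\begin{theorem}\label{compact}
Let $B$ be compact and $m$ Osgood. Let $(u_n,a_n)$ be closed-loop pairs of laws $\Phi_n\in\U_1$, with $\|a_n\|_Z^q$ uniformly integrable on $Q$. Then a subsequence of $(u_n)$ converges in probability in $C(\T;H)$.
\end{theorem}
\begin{proof}
{\it Step 1: weak limits.} Fix $M$, and let $R_n$, $w_n$ be attached to $(u_n,a_n)$. Define $X_n=(w_n,x_n,r_n,b_n,y_n)$ by
\begin{gather*}
x_n=w_nu_n,\qquad r_n=w_n\|u_n\|^2,\qquad b_n=w_na_n,\\
y_n=w_n\big(\la Ba_n,u_n\ra-\|Su_n\|_Y^2\big).
\end{gather*}
We have $\|u_n\|<M$ on $\{w_n>0\}$, and $\int_0^T1_{\{w_n>0\}}\|u_n\|_V^pdt\le M$. Hence $w_n$, $r_n$ and $\|x_n\|$ are uniformly bounded. Moreover $x_n$, $B^*x_n$ and $Sx_n$ are bounded in $L^p(Q;V)$, $L^{q'}(Q;Z)$ and $L^2(Q;Y)$ respectively. The sequence $y_n$ is uniformly integrable, by H\"older's inequality and because $\nu<p$.

By reflexivity and the Dunford--Pettis theorem, along a subsequence
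\begin{gather*}
w_n\to w,\quad r_n\to r\quad\text{weakly$^*$ in }L^\infty(Q),\qquad x_n\to x\quad\text{weakly in }L^p(Q;V),\\
b_n\to b\quad\text{weakly in }L^q(Q;Z),\qquad y_n\to y\quad\text{weakly in }L^1(Q).
\end{gather*}
Then also $x_n\to x$ weakly$^*$ in $L^\infty(Q;H)$, $B^*x_n\to B^*x$ weakly$^*$ in $L^{q'}(Q;Z)$, and $Sx_n\to Sx$ weakly in $L^2(Q;Y)$. By a diagonal argument one subsequence serves for all $M$. Put $X=(w,x,r,b,y)$.

On $\R\times V\times\R\times Z\times\R$ consider the continuous symmetric bilinear forms
\begin{align*}
\mathcal D(X,X')&=wr'+w'r-2(x,x'),\\
\mathcal E(X,X')&=wy'+w'y-\la Bb,x'\ra-\la Bb',x\ra+2(Sx,Sx')_Y.
\end{align*}
They are chosen so that
\begin{equation}\label{forms}
\begin{aligned}
\mathcal D(X_n,X_k)&=w_nw_k\|u_n-u_k\|^2,\\
\mathcal E(X_n,X_k)&=w_nw_k\big(\la B(a_n-a_k),u_n-u_k\ra-\|S(u_n-u_k)\|_Y^2\big).
\end{aligned}
\end{equation}
These identities are algebraic. They remain true when the two arguments are evaluated at different sample points.

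Test against nonnegative bounded functions, and let first $k\to\infty$ and then $n\to\infty$. In each of the two limits one argument is fixed, so weak convergence suffices. The first identity gives $\mathcal D(X,X)\ge0$ a.e., and (\ref{diff}) gives
\begin{equation}\label{defect}
d(t):=\E\,\mathcal D(X,X)(t)\le2\int_0^t\E\,\mathcal E(X,X)(s)\,ds\quad\text{for a.e. }t.
\end{equation}

{\it Step 2: averages over an event.} Let $G\in\mathcal F$ with $\Pp(G)>0$, and write $\xi^G(t)=\E(1_G\xi(t))/\Pp(G)$. The averages $X_n^G$ inherit, on $\T$, the bounds, the uniform integrability and the weak convergences of Step 1. We claim that
\begin{equation}\label{avg}
w_n^G\to w^G\ \text{ in }L^1(\T),\qquad B^*x_n^G\to B^*x^G\ \text{ in }L^1(\T;Z).
\end{equation}
The first convergence follows from Helly's theorem, since $w_n^G$ is monotone and bounded. For the second, fix $v\in V$. Then
$$
d(x_n,v)=w_n\la A(t,u_n)+Ba_n,v\ra dt+(u_n,v)\,dw_n+d\mathcal N_n,
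$$
where $\mathcal N_n=\int w_n(v,\Xi(t,u_n)dW)$. By ({\bf A4}) and the definition of $w_n$, the first two terms have total variation at most $c(M,v)$ on each path. For any partition and any deterministic signs $\eps_i$, orthogonality of martingale increments gives
$$
\sum_i\eps_i\,\E(1_G\Delta_i\mathcal N_n)\le\big(\E\,\mathcal N_n(T)^2\big)^{1/2}\le\sqrt M\,\|v\|.
$$
So the functions $(x_n^G,v)$ have uniformly bounded variation, and they converge in $L^1(\T)$ to their weak limit $(x^G,v)$. Since $V$ is dense in $V'$ and $x_n^G$ is bounded in $L^p(\T;V)$, we get $\la v',x_n^G\ra\to\la v',x^G\ra$ in $L^1(\T)$ for every $v'\in V'$. The compact operator $B^*$ takes values in a Hilbert space, so it is a norm limit of finite rank operators. This proves (\ref{avg}).

{\it Step 3: two sample points.} Let $\lambda_0,\lambda_1\ge0$ be rational numbers such that $\psi(s)\le\lambda_0+\lambda_1s$ for all $s\ge0$. The values $a_n(t,\omega)$ and $a_n(t,\omega')$ come from the same law. Hence, by (\ref{one}) and (\ref{forms}),
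$$
\mathcal E\big(X_n(t,\omega),X_n(t,\omega')\big)\le\kappa_M(t)\Big(\lambda_0+\lambda_1\mathcal D\big(X_n(t,\omega),X_n(t,\omega')\big)\Big)
$$
for a.e.\ $(t,\omega,\omega')$. Averaging over $G\times G$ and using bilinearity, we obtain
\begin{multline*}
w_n^Gy_n^G-(b_n^G,B^*x_n^G)_Z+\|Sx_n^G\|_Y^2+\lambda_1\kappa_M\|x_n^G\|^2\\
\le\kappa_M\big(\tfrac12\lambda_0+\lambda_1w_n^Gr_n^G\big).
\end{multline*}
Integrate over a Borel subset of $\T$ and let $n\to\infty$. Each of the three products has one factor that converges strongly by (\ref{avg}). They pass to the limit by uniform integrability and (\ref{vit}). The two squared norms are on the left, so weak lower semicontinuity suffices for them. This is why no compactness of $V\subset H$ is needed. We conclude that
\begin{equation}\label{G}
\mathcal E(X^G,X^G)\le\kappa_M\big(\lambda_0+\lambda_1\mathcal D(X^G,X^G)\big)\quad\text{a.e. in }\T.
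\end{equation}

The process $X$ has a version that is $\mathcal B(\T)\otimes\mathcal A$-measurable for some countably generated $\mathcal A\subset\mathcal F$. Choose increasing finite $\sigma$-fields $\mathcal A_j$ that generate $\mathcal A$, and apply (\ref{G}) to their atoms of positive probability. For a.e.\ $t$, the martingale $\E(X(t)\,|\,\mathcal A_j)$ converges to $X(t)$ in norm, almost surely. Therefore
$$
\mathcal E(X,X)\le\kappa_M\big(\lambda_0+\lambda_1\mathcal D(X,X)\big)\quad\text{a.e. in }Q.
$$
Take expectations, and then the infimum over the countably many pairs $(\lambda_0,\lambda_1)$. This gives $\E\,\mathcal E(X,X)\le\kappa_M\psi(d)$. By (\ref{defect}), $d$ satisfies (\ref{osg}). Hence $d=0$, that is, $wr=\|x\|^2$ a.e.

{\it Step 4: convergence in measure.} It follows that
\begin{align*}
\int_Qw_n\|wu_n-x\|^2&=\int_Q\big(w^2r_n-2w(x_n,x)+w_n\|x\|^2\big)\\
&\to\int_Qw\,(wr-\|x\|^2)=0.
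\end{align*}
Let $\eps_M=T\sup_n\Pp(R_n(T)>M-1)$. By Lemma \ref{basic}(i), $\eps_M\to0$. For each $n$, we have $w_n\ge e^{1-M}-e^{-M}$ outside a set of measure at most $\eps_M$. Since $\int_{\{w=0\}}w_n\to0$, the set $\{w=0\}$ has measure at most $\eps_M$. Comparing $u_n$ and $u_k$ with $x/w$ on $\{w>0\}$, we find for each $\delta>0$
$$
\limsup_{n,k\to\infty}\,(dt\otimes\Pp)\big(\|u_n-u_k\|>\delta\big)\le3\eps_M.
$$
As $M$ is arbitrary, $(u_n)$ is Cauchy in measure on $Q$.

{\it Step 5: uniformity in time.} By Lemma \ref{basic}(i), $\|u_n\|_V$ is bounded in measure. So (\ref{ehr}) shows that $B^*(u_n-u_k)\to0$ in measure. Apply (\ref{diff}) at the first time when $w_nw_k\|u_n-u_k\|^2$ reaches $\delta$, or at $T$ if there is none. With (\ref{vit}) we get
\begin{multline*}
\delta\,\Pp\Big(\sup_\T w_nw_k\|u_n-u_k\|^2\ge\delta\Big)\\
\le2\int_Qw_nw_k\|a_n-a_k\|_Z\|B^*(u_n-u_k)\|_Z\to0.
\end{multline*}
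Outside an event of probability at most $2\eps_M/T$, both weights are at least $e^{1-M}-e^{-M}$ on all of $\T$. Letting $M\to\infty$, we see that $(u_n)$ is Cauchy in probability in $C(\T;H)$.
\end{proof}

We now pass to the limit in the equation.

\begin{theorem}\label{limit}
Let $B$ be compact, and let $(u_n,a_n)$ be solutions with $\|a_n\|_Z^q$ uniformly integrable on $Q$. Suppose that $u_n\to u$ in probability in $C(\T;H)$ and that $a_n\to a$ weakly in $L^q(Q;Z)$. Then $(u,a)$ is a solution.
\end{theorem}
\begin{proof}
The process $u$ is adapted, and $a$ has a progressive version. Pass to a subsequence with $\sum_{n\ge1}2^n\sup_\T\|u_n-u\|<\infty$ a.s. Define
$$
\tau_N=T\wedge\inf\Big\{t:\|u(t)\|+\sum_{n\ge1}2^n\|u_n(t)-u(t)\|\ge N\Big\},
$$
and let $Q_N=\{(t,\omega):t<\tau_N\}$. These stopping times do not depend on $n$, and almost surely $\tau_N=T$ for large $N$. On $Q_N$ we have
\begin{equation}\label{unif}
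\|u_n\|\le N,\qquad\|u_n-u\|\le2^{-n}N.
\end{equation}
Theorem \ref{ito}, ({\bf A3}) and (\ref{young}) show, after localizing the martingale, that $u_n$ is bounded in $L^p(Q_N;V)$. Hence $\rho(t,u_n)$ is bounded in $L^1(Q_N)$.

From now on we omit the argument $t$. By ({\bf A4}) and a diagonal argument, there are progressive processes $\bar A$ and $\bar\Xi$ such that, along a subsequence and for every $N$,
$$
u_n\to u,\qquad A(u_n)\to\bar A,\qquad\Xi(u_n)\to\bar\Xi
$$
weakly in $L^p(Q_N;V)$, $L^{p'}(Q_N;V')$ and $L^2(Q_N;L_2(U;H))$. In particular $u$ has paths in $\mathbb X$. Taking weak limits in the equation stopped at $\tau_N$, we find
$$
du=(\bar A+Ba)dt+\bar\Xi\,dW,\qquad u(0)=u_0.
$$

Apply Theorem \ref{ito} to $u_n$ and to $u$ on $[0,\tau_N]$, and take expectations. The stochastic integrals are true martingales. By (\ref{unif}), $\E\|u_n(\tau_N)\|^2\to\E\|u(\tau_N)\|^2$. By (\ref{B}), (\ref{ehr}) and (\ref{vit}), $\int_{Q_N}\la Ba_n,u_n\ra\to\int_{Q_N}\la Ba,u\ra$. Consequently
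\begin{equation}\label{energy}
\int_{Q_N}\big(2\la A(u_n),u_n\ra+\|\Xi(u_n)\|_2^2\big)\to\int_{Q_N}\big(2\la\bar A,u\ra+\|\bar\Xi\|_2^2\big).
\end{equation}

Let $\phi$ be a bounded progressive $V$-valued process and let $0\le\eps\le1$. Integrate ({\bf A2}) over $Q_N$ with $v_1=u_n$ and $v_2=u-\eps\phi$, and drop the term containing $S$. By (\ref{unif}), the right-hand side is at most $c(2^{-n}+\eps)^2$, where $c=c(N,\phi)$. Using (\ref{energy}) on the left, we obtain
\begin{equation}\label{minty}
\int_{Q_N}\Big(2\eps\la\bar A-A(u-\eps\phi),\phi\ra+\|\bar\Xi-\Xi(u-\eps\phi)\|_2^2\Big)\le c\,\eps^2.
\end{equation}
The choice $\eps=0$ gives $\bar\Xi=\Xi(u)$. Next drop the square, divide by $\eps$ and let $\eps\downarrow0$. By ({\bf A1}), ({\bf A4}) and dominated convergence, $\int_{Q_N}\la\bar A-A(u),\phi\ra\le0$. Since $\phi$ and $N$ are arbitrary, $\bar A=A(u)$.
\end{proof}

It remains to find a law that generates the limit. Call a solution $(u,a)$ {\it consistent} if, for every $M$ and a.e.\ $(t,\omega,\omega')$ with $\|u(t,\omega)\|,\|u(t,\omega')\|<M$, inequality (\ref{one}) holds for the two points $(u,a)(t,\omega)$ and $(u,a)(t,\omega')$.

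\begin{lemma}\label{law}
(i) A solution is a closed-loop pair of some law in $\U_1$ if and only if it is consistent.

(ii) In Theorem \ref{limit}, suppose that $(u_n,a_n)$ is a closed-loop pair of $\Phi_n\in\U_i$, with $i\in\{1,2,3\}$ fixed. Then $(u,a)$ is a closed-loop pair of some $\Phi\in\U_i$. If $i=3$, then along a subsequence $a_n(t,\omega)\to a(t,\omega)$ weakly in $H$ for a.e.\ $(t,\omega)$.
\end{lemma}
\begin{proof}
(i) Closed-loop pairs are clearly consistent. Conversely, let $(u,a)$ be consistent, and let $\mu_t$ be the distribution of $(u(t),a(t))$ on $V\times Z$. The pairs of points that violate (\ref{one}) for some $M$ form an open subset of $(V\times Z)^2$. For $t$ outside a Borel null set, this open set is $\mu_t\otimes\mu_t$-null, so it does not meet $\operatorname{supp}\mu_t\times\operatorname{supp}\mu_t$. For these $t$ let $\Phi(t,\cdot)$ have graph $\operatorname{supp}\mu_t$, and for the other $t$ let it be empty.

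If $(O_j)$ is a countable base of $V\times Z$, a point lies in $\operatorname{supp}\mu_t$ exactly when $\mu_t(O_j)>0$ for all $O_j$ containing it. So $\Phi$ has a Borel graph. Thus $\Phi\in\U_1$, and $a\in\Phi(t,u)$ a.e.

(ii) By (\ref{ehr}) and Lemma \ref{basic}(i), we may assume that $u_n\to u$ in $H$, $B^*u_n\to B^*u$ and $Su_n\to Su$ a.e.\ in $Q$. By Egorov's theorem, $Q$ is exhausted, up to a null set, by increasing sets $E_j$ on which these convergences are uniform and the limits are bounded.

Let $i=1$. Consider any measurable set of triples $(t,\omega,\omega')$ for which $(t,\omega)$ and $(t,\omega')$ lie in $E_j\cap\{\|u\|\le M-1/j\}$. For large $n$, integrate over this set the inequality (\ref{one}) for $(u_n,a_n)$. It is linear in the controls, which converge weakly, so it passes to the limit. Hence $(u,a)$ is consistent, and (i) applies.

Let $i=2$, and let $\{v_k\}$ be a countable dense subset of $V$ containing $0$. Each sequence $\Phi_n(\cdot,v_k)$ is dominated by a multiple of $L$. Along a subsequence, it converges weakly in $L^1(\T;Z)$ to a Borel function $\Phi(\cdot,v_k)$, for every $k$. Conditions (\ref{one}) and (\ref{two}) are closed and convex in the values of the law. So $\Phi$ satisfies them at the points $v_k$, for $t$ outside a Borel null set. Extend $\Phi(t,\cdot)$ to $V$ by uniform continuity, and put $\Phi=0$ on the null set. Then $\Phi\in\U_2$. The inequality
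$$
\|a_n-\Phi_n(t,v_k)\|_Z\le L(t)\,m\big(\|u_n-v_k\|+\|S(u_n-v_k)\|_Y\big)
$$
passes to the limit after integration over subsets of $E_j$, by weak lower semicontinuity. It therefore holds a.e.\ with $a$, $\Phi$, $u$ in place of $a_n$, $\Phi_n$, $u_n$, for all $k$. Letting $v_k$ approach $u(t,\omega)$ gives $a=\Phi(t,u)$.

Let $i=3$. Here we argue as in \cite[Lemma 4.1]{L}. A diagonal argument on a countable dense set and the common Lipschitz bound give a subsequence such that $\Phi_n(t,x)\to\Phi(t,x)$ weakly, for all $(t,x)$. By weak lower semicontinuity of the norm, $\Phi\in\U_3$. Since $\|a_n-\Phi_n(t,u)\|\le\sqrt\alpha\,\|u_n-u\|$, we have $a_n\to\Phi(t,u)$ weakly in $H$, a.e.\ in $Q$. Vitali's theorem identifies $a$ with $\Phi(t,u)$.
\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{main}
Assume ({\bf A1})--({\bf A4}) and ({\bf J1}), and let $B:Z\to V'$ be compact.
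\begin{enumerate}
\item[(a)] If $m$ is Osgood and ({\bf J2}) holds, then each of the problems $(\mathcal P_1)$ and $(\mathcal P_2)$ has an optimal law, provided its infimum is finite.
\item[(b)] If in addition $A$ and $\Xi$ are deterministic, the optimal law for $(\mathcal P_1)$ can be chosen with at most one value at each point.
\item[(c)] In the distributed case, $(\mathcal P_3)$ has an optimal law, provided its infimum is finite. Condition ({\bf J2}) is not needed here.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) and (c) together. Let $(u_n,a_n)$ be a minimizing sequence. In case (a), ({\bf J2}) shows that $\|a_n\|_Z^q$ is uniformly integrable. In case (c), $q=1$ and $\|a_n\|\le c(1+\|u_n\|)$. Then Theorem \ref{ito}, ({\bf A3}) and Gronwall's lemma bound $\sup_t\E\|u_n(t)\|^2$, and the same conclusion holds.

By Theorems \ref{compact} and \ref{limit} and Lemma \ref{law}, we may assume that $u_n\to u$ a.s.\ in $C(\T;H)$ and $a_n\to a$ weakly in $L^q(Q;Z)$, where $(u,a)$ is a closed-loop pair of a law in the given class. We may also assume that both terms of $\mathcal J(u_n,a_n)$ converge. We show that neither term increases in the limit.

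By Lemma \ref{basic}(i), there is a nondecreasing unbounded function $\varphi\ge0$ with $\E\varphi(R_n(T))\le1$ for all $n$. For $\eps>0$,
$$
\mathcal G(u)\le\liminf_n\big(\mathcal G(u_n)+\eps\varphi(R_n(T))\big)\quad\text{a.s.}
$$
Indeed, fix $\omega$. Along a subsequence that realizes a finite lower limit, $u_n$ is bounded in $L^p(\T;V)$, so ({\bf J1}) applies. Fatou's lemma and $\eps\downarrow0$ give $\E\mathcal G(u)\le\lim\E\mathcal G(u_n)$.

In case (c), the inequality $\int_Q\mathcal K(t,u,a)\le\lim\int_Q\mathcal K(t,u_n,a_n)$ follows from the last assertion of Lemma \ref{law}, ({\bf J1}) and Fatou's lemma.

In case (a) we use the classical argument based on Mazur's lemma; compare \cite{Ber}. Choose convex combinations $\sum_{k\ge n}\pi_k^na_k$ that converge to $a$ a.e. Fix $(t,\omega)$ where they converge and where $u_k\to u$. Let $\Lambda$ be a continuous affine minorant of $\mathcal K(t,u,\cdot)$, and let $\eps>0$. Then $\mathcal K(t,u_k,\cdot)\ge\Lambda-\eps$ for all large $k$. Otherwise there are points $z_k$ with $\mathcal K(t,u_k,z_k)<\Lambda(z_k)-\eps$ for infinitely many $k$. They are bounded by ({\bf J2}), and a weakly convergent subsequence contradicts ({\bf J1}). A convex lower semicontinuous function is the supremum of its continuous affine minorants, so
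$$
\mathcal K(t,u,a)\le\liminf_n\sum_{k\ge n}\pi_k^n\,\mathcal K(t,u_k,a_k)\quad\text{a.e.}
$$
Fatou's lemma gives the required inequality. Hence $(u,a)$ attains the infimum.

(b) Since the coefficients are deterministic, we may take $f$ deterministic. Let $(u,a)$ be an optimal pair, with law $\Phi\in\U_1$, and fix $s<T$. On $[s,T]$ put
$$
\xi=\big(u(s),\,W(\cdot)-W(s)\big),\qquad\zeta=\Big(u,\int_s^\cdot a\,dr\Big).
$$
Following Yamada and Watanabe (see \cite[Appendix E]{PR}), take two copies of $\zeta$ that are conditionally independent given $\xi$. The conditional distribution of $\zeta|_{[s,t]}$ given $\xi$ depends only on $\xi$ up to time $t$. Therefore the noise is still a Wiener process for the joint filtration, and both copies define closed-loop pairs of $\Phi$ on $[s,T]$. By Lemma \ref{basic}(iii) their states coincide. So $u|_{[s,T]}$ is a measurable function of $\xi$. By the equation, the same is true of $\int_s^{s+\delta}Ba\,dr$.

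It follows that $\E(\delta^{-1}\int_s^{s+\delta}Ba\,dr\,|\,\mathcal F_s)$ is a function of $u(s)$. Let $\delta\downarrow0$ at a Lebesgue point of $s\mapsto a(s)\in L^1(\Omega;Z)$. We get
$$
Ba(s)=B\,\E\big(a(s)\,|\,u(s)\big)\quad\text{a.s., for a.e. }s.
$$
Disintegrate the distribution of $(t,u(t),a(t))$ under $dt\otimes\Pp$ over its first two coordinates, and let $\phi(t,x)$ be the barycenter. Then $\phi$ is Borel, and $\bar a=\phi(t,u)$ satisfies $B\bar a=Ba$ a.e. Thus $(u,\bar a)$ is a consistent solution. By Jensen's inequality, $\mathcal J(u,\bar a)\le\mathcal J(u,a)$. If $\bar\Phi$ is the law given for this pair by Lemma \ref{law}(i), then $\bar\Phi(t,x)\cap\{\phi(t,x)\}$ is the required law.
\end{proof}

\begin{remark}\rm
Part (c) contains Theorem 2.3 of \cite{CDF}. Take $p=2$, $S=0$, the drift $A(t,v,v)$ of that paper, and $\mathcal G(u)=\int_0^T\mathcal L(s,u(s))ds+\mathcal H(u(T))$. The well-posedness hypotheses made there, read with $\Phi=0$, imply ({\bf A1})--({\bf A4}). Their conditions (C1)--(C5) are not used, and $u_0\in L^2(\Omega;H)$ replaces $u_0\in L^4(\Omega;V)$.
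\end{remark}

\begin{remark}\rm
The coefficients of \cite{Z} also satisfy ({\bf A1})--({\bf A4}), but the state costs there are only assumed lower semicontinuous in norm. We can allow $\mathcal G$ to be merely lower semicontinuous for the norm of $\mathbb X$ under an extra hypothesis: a term $\theta_1\|v_1-v_2\|_V^p$, with $\theta_1>0$, can be added to the left side of ({\bf A2}). Indeed, the derivation of (\ref{minty}) with $\eps=0$ then gives $u_n\to u$ in $L^p(Q_N;V)$ for every $N$. A subsequence converges a.s.\ in $\mathbb X$, and Fatou's lemma applies.
\end{remark}

The hypotheses on $B$ and $m$ are sharp in the following sense.

\begin{theorem}\label{sharp}
In each of the following cases there are data satisfying ({\bf A1})--({\bf A4}), ({\bf J1}) and ({\bf J2}), with $p=2$ and $S=0$, for which $(\mathcal P_1)$ and $(\mathcal P_2)$ have infimum zero and no optimal law.
\begin{enumerate}
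\item[(a)] The Gelfand triple is arbitrary, $B$ is any non-compact operator of lower order, $m$ and $\kappa_M$ are arbitrary, and $L=1$.
\item[(b)] $m$ is any modulus that is not Osgood, $V=H=\R^3$, $Z=\R^2$, the filtration is Brownian, and $T$ and $\kappa_M=L$ are suitable constants.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Give $V$ an equivalent norm whose dual norm is strictly convex. The duality map $J:V\to V'$ is then single-valued, monotone and demicontinuous, with $\la Jv,v\ra=\|v\|_V^2=\|Jv\|_{V'}^2$. Take $A=-J$, $\Xi=0$ and $u_0=0$.

Since $B$ is not compact, the unit ball of $Z$ contains a weakly null sequence $(z_n)$ with $\inf_n\|Bz_n\|_{V'}>0$. The constant laws $\Phi_n=z_n$ belong to $\U_2$. By the theory of monotone equations \cite[Theorem 4.2.4]{PR} they have deterministic states $u_n$, and
$$
\frac12\|u_n(T)\|^2+\int_0^T\|u_n\|_V^2\,dt=\int_0^T(z_n,B^*u_n)_Z\,dt.
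$$
In particular $u_n$ is bounded in $L^2(\T;V)$. Suppose that a subsequence converges in $C(\T;H)$. Since $\beta<1$, (\ref{B}) shows that $B^*u_n$ converges in $L^1(\T;Z)$ along it, so the right-hand side tends to zero. Then
$$
TBz_n=u_n(T)+\int_0^TJu_n\,dt\to0\quad\text{in }V',
$$
which is a contradiction. Hence
$$
\mathcal G(u)=\inf_n\Big(\sup_\T\|u-u_n\|+\frac1n\Big)
$$
is strictly positive everywhere, and it is Lipschitz on $C(\T;H)$. Let $\mathcal K=(\|a\|_Z^2-1)^+$, which satisfies ({\bf J2}) because $q<2$. Then $\mathcal J(u_n,z_n)\le1/n$, while $\mathcal J>0$ on every solution.

(b) The construction uses the mechanism of Tsirelson's example \cite{Ts}. For $k\ge0$ let $r_k=e^{-k}$ and $\delta_k=r_k/m(r_k)$. Since $\int_{r_{k+1}}^{r_k}dr/m(r)\ge(1-e^{-1})\delta_k$, the series $\sum\delta_k$ converges. Put $t_k=\sum_{j\ge k}\delta_j$, $T=t_0$ and $I_k=(t_{k+1},t_k]$.

Write the state as $(z,y)\in\mathbb C\times\R$ and the control as $a\in\mathbb C$. Consider
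$$
dz=a\,dt,\qquad dy=dW,\qquad z(0)=0,\quad y(0)=0,
$$
where $W$ is a real Brownian motion with its augmented filtration. Here $\beta=0$. Let $P$ be the projection of $\mathbb C$ onto the closed unit disc. For $t\in I_k$ define
$$
r(t)=r_ke^{(t-t_k)/\delta_k},\qquad F(t,z,y)=m(r_k)\Big(1+i\sin\frac y{\sqrt{\delta_k}}\Big)P\Big(\frac z{r_k}\Big),
$$
and let both vanish at $t=0$. The function $r$ is continuous, and $|r'|$ and $|F|$ are at most $\sqrt2\,m(1)$. Since $\delta_k\ge r_k^2/m(1)$, the values of $F(t,\cdot)$ at two points at distance $s$ differ by at most
$$
c\,m(r_k)\min(1,s/r_k)\le c\,m(s).
$$
Take $\mathcal G=0$ and
$$
\mathcal K(t,z,y,a)=|a-F(t,z,y)|^2+(|z|-r(t))^2.
$$
Let $\Phi_n=r'(t)$ for $t\le t_n$, and $\Phi_n=F$ for $t>t_n$. These laws belong to $\U_2$ when $\kappa_M=L$ is a large constant. The law $\Phi_n$ has the state $z=re^{i\vartheta}$, where $\vartheta=0$ on $[0,t_n]$ and $\vartheta'=\delta_k^{-1}\sin(W/\sqrt{\delta_k})$ on $I_k$ for $k<n$. Its cost is at most $ct_n$, so the infimum is zero.

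Suppose that some solution has cost zero. Then $|z|=r$ and $z'=F(t,z,W)$. The variables $\zeta_k=z(t_k)/r_k$ are $\mathcal F_{t_k}$-measurable, have modulus one, and satisfy
$$
\zeta_k=e^{i\Theta_k}\zeta_{k+1},\qquad\Theta_k=\frac1{\delta_k}\int_{I_k}\sin\frac{W(t)}{\sqrt{\delta_k}}\,dt.
$$
Let $\mathcal A_k=\sigma(W(t):t_k\le t\le T)$ and $g_k=\E(\zeta_k\,|\,\mathcal A_k)$. By the Markov property, $g_k$ is a function of $W(t_k)$. The quotient $\zeta_0/\zeta_k$ is $\mathcal A_k$-measurable, and $\mathcal A_k$ increases to $\mathcal F_T$ up to null sets. Therefore
$$
\E|\zeta_k-g_k|=\E\big|\zeta_0-\E(\zeta_0\,|\,\mathcal A_k)\big|\to0.
$$
It follows that $e^{i\Theta_k}-g_k\overline{g_{k+1}}\to0$ in $L^1(\Omega)$, and hence
\begin{equation}\label{tsi}
\E\,\big|\E\big(e^{i\Theta_k}\,|\,W(t_k),W(t_{k+1})\big)\big|\to1.
\end{equation}

On the other hand, let $b$ be a standard Brownian bridge and put
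$$
\chi(x_1,x_2)=\Big|\E\exp\Big(i\int_0^1\sin\big(x_1+sx_2+b(s)\big)ds\Big)\Big|.
$$
The integral lies in $[-1,1]$. It is not a.s.\ constant, because the bridge has full support among continuous paths that vanish at both ends. So $\chi<1$ everywhere. As $\chi$ is continuous, and periodic in $x_1$, also $\max_{x_1}\chi(x_1,x_2)<1$ for every $x_2$. By Brownian scaling, the left side of (\ref{tsi}) is at most $\E\max_{x_1}\chi(x_1,\xi)$, with $\xi$ standard normal. This number is less than one and does not depend on $k$, which contradicts (\ref{tsi}).
\end{proof}

\section{Examples}
In the first two examples $u_0\in H$ is deterministic, $m$ is any Osgood modulus, and $\kappa_M$ and $L$ are arbitrary.

\begin{example}[Navier--Stokes equations with transport noise]
Let $D\subset\R^2$ be any open set, and let $D_0\subset D$ be open and bounded. Let $H$ and $V$ be the closures of the divergence-free test fields in $L^2(D)^2$ and $H_0^1(D)^2$, and let $\Pi$ be the orthogonal projection onto $H$. Consider, in weak form,
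$$
du=\Pi\big(\Delta u-(u\cdot\nabla)u+1_{D_0}a\big)dt+\sum_k\big(\Pi(\sigma_k\cdot\nabla)u+g_k\big)dW_k,
$$
where $\sum_k\|\sigma_k\|_{L^\infty}^2<2$, $g_k\in H$ and $\sum_k\|g_k\|^2<\infty$. We minimize $\E\int_0^T\|\nabla u\|^2dt$ subject to $|a|\le1$ a.e.\ in $D_0$. If the uncontrolled equation has a solution, as it does when all $\sigma_k=0$, then $(\mathcal P_1)$ and $(\mathcal P_2)$ have optimal laws.
\end{example}
\begin{proof}
Take $p=2$ and $S=0$. Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le c\|v\|\|\nabla v\|$ holds on $V$ for every $D$. With $v=v_1-v_2$ it gives
$$
2\la A(v_1)-A(v_2),v\ra\le-(2-\eps)\|\nabla v\|^2+c_\eps\|v_2\|_V^2\|v\|^2.
$$
It also gives $\|A(v)\|_{V'}\le c\|v\|_V(1+\|v\|)$. Together with $\la A(v),v\ra=-\|\nabla v\|^2$ and the bounds on $\sigma_k$ and $g_k$, these estimates yield ({\bf A2})--({\bf A4}). Condition ({\bf A1}) is clear.

Here $Z=L^2(D_0)^2$ and $B^*v=v|_{D_0}$. Thus $\beta=0$, and $B$ is compact by Rellich's theorem. Let $\mathcal K$ be $0$ on the constraint set and $\infty$ outside it. Then ({\bf J1}) and ({\bf J2}) hold. By ({\bf A3}), a solution with $a=0$ has finite cost. For $\sigma_k=0$ such a solution exists by \cite[Theorem 1.1]{LR}. Theorem \ref{main} applies.
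\end{proof}

\begin{remark}\rm
In this example $\U_1$ contains the relay
$$
\Phi(t,v)=\{a:\ |a|\le1\ \text{and}\ a\cdot v=-|v|\ \text{a.e. in }D_0\},
$$
since for this law the left side of (\ref{one}) is nonpositive.
\end{remark}

We next consider the nonlocal equation of \cite{CDF}, with the control moved to the boundary.

\begin{example}[Boundary control of a nonlocal equation]\label{bdry}
Let $D\subset\R^d$ be a bounded Lipschitz domain, $H=L^2(D)$, $V=H^1(D)$ and $Z=L^2(\partial D)$. Let $k:\R\to[k_0,k_1]$, with $k_0>0$, and $\Xi:H\to L_2(U;H)$ be Lipschitz. Consider
$$
du=k\Big(\int_Du\,dx\Big)\Delta u\,dt+\Xi(u)dW,\qquad k\Big(\int_Du\,dx\Big)\frac{\partial u}{\partial n}=a\ \text{ on }\partial D,
$$
with the cost $\E\int_0^T(\|u\|_V^2+\|a\|_Z^s)dt$, where $s>4/3$. Let $Sv=\ell\,v|_{\partial D}$, with any $\ell\ge0$. Then $(\mathcal P_1)$ and $(\mathcal P_2)$ have optimal laws.
\end{example}
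\begin{proof}
We have $\la A(v),\phi\ra=-k(\int_Dv)\int_D\nabla v\cdot\nabla\phi$, and $B^*$ is the trace operator. It is compact and satisfies $\|B^*v\|_Z^2\le c\|v\|_V\|v\|$. So we may take $p=2$, $\beta=1/2$, $q=4/3$ and $\nu=1$. For $v=v_1-v_2$, Young's inequality gives
\begin{align*}
2\la A(v_1)-A(v_2),v\ra&\le-k_0\|\nabla v\|^2+c\|v_2\|_V^2\|v\|^2,\\
2\|Sv\|_Z^2&\le k_0\|\nabla v\|^2+c\|v\|^2.
\end{align*}
This proves ({\bf A2}). The other conditions on the coefficients and on the cost are immediate. The law $\Phi=0$ has a state by \cite[Theorem 1.1]{LR}, and its cost is finite by ({\bf A3}). Theorem \ref{main} applies.
\end{proof}

Here $\U_1$ contains the boundary relay, and also every Borel law that is $\ell^2$-Lipschitz as a function of the trace of the state.

The last example shows that compactness cannot be dropped from Theorem \ref{main}(c), even for a linear equation with a convex quadratic cost.

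\begin{example}[A linear equation without compactness]
Let $V=H=Z$ have an orthonormal basis $e_0,e_1,\ldots$, with coordinates $x^0,x^1,\ldots$ Consider $du=a\,dt$ on $[0,\pi]$, with $u(0)=\xi(\frac12e_0+e_1)$, where $\xi$ is a symmetric random sign. For $\alpha=1$ and
$$
\mathcal J=\E\int_0^\pi\Big(|a^0|^2+|u^1-2u^0\cos t|^2+\sum_{j\ge2}2^{-j}|u^j|^2\Big)dt,
$$
problem $(\mathcal P_3)$ has no optimal law.
\end{example}
\begin{proof}
For $n\ge2$ the law $\Phi_n(x)=x^1e_n-x^ne_1$ belongs to $\U_3$. Its state is $\xi(\frac12e_0+\cos t\,e_1+\sin t\,e_n)$, so the infimum is zero. A pair with cost zero must have $u=\xi(\frac12e_0+\cos t\,e_1)$ and $a=-\xi\sin t\,e_1$. The Lipschitz bound, applied to the two values of $\xi$, then gives $\sin^2t\le\frac14+\cos^2t$ for a.e.\ $t$. This is false near $t=\pi/2$.
\end{proof}

\end{document}
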